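\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\textup{d}}

\begin{document}

\title{Optimal Voting Weights and Their Reconstruction in a Curie-Weiss Model with Interacting Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
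\maketitle

\begin{abstract}
\noindent The optimal weights in a two-tier voting system minimise the mean square difference between the council vote and the popular vote. For strongly interacting Curie-Weiss groups, this problem degenerates as the population grows, and the limiting problem does not determine the weights. We show that the exact minimisers nevertheless converge, and we find their limit for any number of groups and almost every coupling matrix in the low temperature regime. For non-negative couplings, the limit is governed by the Gomory-Hu tree of a submodular function which measures the cost of dissent, and we also settle the critical regime. With such couplings, the optimal weights of up to three groups are always positive. With four or more, the largest group can receive a negative weight, and at low enough temperatures it can become a dictator. Both phenomena occur in a homogeneous population. We then prove a square root law for all non-negative couplings and all odd group sizes: weights proportional to the root mean square voting margins leave at most the fraction $1-2/\pi$ of the variance of the popular vote unexplained. This constant is best possible, and independent voters are the worst case. Both kinds of weights can be estimated from a number of observations which does not grow with the population.
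\end{abstract}

\section{Introduction}

The Curie-Weiss model describes a ferromagnet in which each spin feels the average of all the others. It has a phase transition and can still be analysed in detail \cite{Ell85}. If spins are read as binary votes, it becomes a model of voters who influence each other. Its multi-group version \cite{CG07} lets the strength of this influence depend on the groups the voters belong to.

One application is the design of two-tier voting systems. Each group, say each member state of a union, sends a delegate to a council, and the delegate follows the majority at home. How much weight should each delegate have? For independent voters, the classical answer is the square root of the population \cite{Pen46,FM99}. Kirsch \cite{Ki07} treated dependent voters by minimising the \emph{democracy deficit}, the mean square difference between the weighted council vote and the popular vote. If different groups are independent, the optimal weight of a group is the expected absolute value of its voting margin.

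Ballesteros, Mena, Siri-J\'egousse, and Toth \cite{BMST25} turned this formula into a statistical procedure. They estimate the coupling parameter of each group by maximum likelihood and obtain a consistent estimator of its optimal weight. Cheaper estimators of the parameters followed in \cite{BNT25a,BNT25b}. These articles assume independent groups, and \cite{BMST25} names the removal of this assumption as a goal. Estimation for two interacting groups is studied in \cite{BFGT26}.

For interacting groups there is a prior difficulty: the weights to be estimated have been known only for weak interactions. The closest work to ours is that of Kirsch and Toth \cite{KT21}. They calculate the limiting optimal weights at high temperature, and they observe that antagonistic groups can produce negative weights. At low temperature, they find that the limiting problem in general has no unique solution. If all groups are positively coupled, the council is unanimous with probability tending to 1, so every distribution of the total weight is asymptotically optimal. A similar degeneracy occurs in collective bias models \cite{KT22}.

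For each finite population, however, the minimiser is unique. Moreover, the purpose of voting weights is to decide the votes in which the council is split, and these are the votes which disappear in the limit. In the present article we minimise first and take the limit afterwards. The results are as follows.

\begin{enumerate}
\item For almost every coupling matrix in the low temperature regime, with entries of either sign, the normalised optimal weights converge, and we identify the limit (Theorem \ref{thm:limit}). For non-negative couplings it is described by a tree on the set of groups. We also obtain the limit at the critical temperature.
\item Non-negative couplings guarantee positive optimal weights if and only if there are at most three groups. In a homogeneous population at sufficiently low temperature, the largest group is a dictator. If it holds less than half of the population, the optimal council contradicts the popular vote exponentially more often than a council with proportional weights (Theorem \ref{thm:signs}).
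\item There is a simple positive alternative. For all non-negative couplings, weights proportional to the root mean square margins give a democracy deficit of at most $1-2/\pi$ times the variance of the popular margin. The constant cannot be improved (Theorem \ref{thm:sqrt}).
\item The limit of the estimator of \cite{BMST25} satisfies this bound even when the groups interact. The optimal weights at low temperature can be reconstructed from a sample which contains no split vote at all (Theorem \ref{thm:est}).
\end{enumerate}

Our method for the first two results is to rescale the normal equations so that each is dominated by its own rare event. The tree is that of Gomory and Hu \cite{GH61}, in its version for symmetric submodular functions \cite{GR95}. Its relation to cheapest bases of cuts is known for graphs \cite{BHMS10}, and the preservation of submodularity under minimisation goes back to Topkis \cite{Top78}. The third result combines the FKG and GHS inequalities with a crossing argument in the manner of \cite{KN63} and a Fourier representation of the first absolute moment as used in \cite{Haa81}. For the coupling matrix we use the mean-field inversion of \cite{FVC13,FV17}.

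We assume throughout that the group sizes are odd, so that there are no ties within groups. Theorem \ref{thm:limit} excludes a null set of low temperature coupling matrices. Some such exclusion is necessary, since the limit can fail to exist (Remark \ref{rem:nolimit}).

Section \ref{sec:model} introduces the model, and Section \ref{sec:results} states the main results. Their proofs occupy Sections \ref{sec:props} to \ref{sec:sqrt}. Section \ref{sec:est} deals with estimation. The results we quote from the literature are collected in the Appendix.

\section{\label{sec:model}The Curie-Weiss Model}

We write $\IN_M\coloneqq\{1,\ldots,M\}$. There are $M\geq2$ groups of odd sizes $\bN=(N_1,\ldots,N_M)$, and $N\coloneqq N_1+\cdots+N_M$. Voter $i$ of group $\lambda$ casts the vote $X_{\lambda i}\in\{-1,1\}$. The group margins and the popular margin are
\[
S_\lambda\coloneqq\sum_{i=1}^{N_\lambda}X_{\lambda i},\qquad S\coloneqq(S_1,\ldots,S_M),\qquad\bar S\coloneqq\sum_{\lambda=1}^MS_\lambda.
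\]

\begin{defn}
Let $J$ be a real symmetric $M\times M$ matrix. The \emph{Curie-Weiss model} with coupling matrix $J$ assigns to a voting configuration $x$ with group margins $s_1,\ldots,s_M$ the probability
\[
\IP_{J,\bN}(X=x)\coloneqq Z_{J,\bN}^{-1}\exp\left(\frac12\sum_{\lambda,\nu=1}^M\frac{J_{\lambda\nu}}{\sqrt{N_\lambda N_\nu}}\,s_\lambda s_\nu\right),
\]
where $Z_{J,\bN}$ is the partition function. We call $J$ \emph{ferromagnetic} if its entries are non-negative, and \emph{irreducible} if the graph on $\IN_M$ formed by its non-zero entries is connected. Let $\varrho(J)$ be the largest eigenvalue of $J$. The \emph{high temperature}, \emph{critical}, and \emph{low temperature} regimes are given by $\varrho(J)<1$, $\varrho(J)=1$, and $\varrho(J)>1$, respectively.
\end{defn}

A diagonal matrix $J$ gives the model of \cite{BMST25}. The choice $J_{\lambda\nu}=\beta\sqrt{N_\lambda N_\nu}/N$ gives a \emph{homogeneous population}: the exponent is $\beta\bar S^2/(2N)$, and the group boundaries have no effect on the voters.

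\begin{defn}
Let $\alpha\in(0,1)^M$ with $\sum_\lambda\alpha_\lambda=1$. A sequence of models with sizes $\bN$ and coupling matrices $J^{(N)}$ \emph{converges to} $(J,\alpha)$ if $N\to\infty$, $N_\lambda/N\to\alpha_\lambda$ for each $\lambda$, and $J^{(N)}\to J$.
\end{defn}

\begin{notation}
We drop the indices of $\IP$, of the expectation $\IE$, and of the variance $\IV$ when the model is clear. The identity matrix is $I$, the Euclidean norm is $|\cdot|$, and $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.
\end{notation}

\section{\label{sec:results}Optimal Weights in a Two-Tier Voting System}

\subsection{The Optimal Weights and the Cost of Dissent}

\begin{defn}
The council vote of group $\lambda$ is $\chi_\lambda\coloneqq\operatorname{sgn}S_\lambda$. The \emph{democracy deficit} of $u\in\IR^M$ is
\[
\Delta(u)\coloneqq\IE\left(\bar S-u\cdot\chi\right)^2.
\]
Its minimiser $w=w(J,\bN)$ is the vector of \emph{optimal weights}.
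\end{defn}

Every value of $\chi\in\{-1,1\}^M$ has positive probability, so $\Delta$ is strictly convex and $w$ is unique.

We describe a council vote by the \emph{coalition} $A\subset\IN_M$ of groups voting no. Let $\xi^A$ be the vector with entries $-1$ on $A$ and $1$ elsewhere, and set
\[
C_A\coloneqq\left\{z\in\IR^M\mid\xi^A_\lambda z_\lambda\geq0\text{ for all }\lambda\right\},\qquad Q_A\coloneqq C_A\cap[-1,1]^M.
\]
Given $(J,\alpha)$, the free energy is the function on $[-1,1]^M$ defined by
\begin{equation}
F(m)\coloneqq\sum_\lambda\alpha_\lambda\,\eta(m_\lambda)-\frac12\sum_{\lambda,\nu}J_{\lambda\nu}\sqrt{\alpha_\lambda\alpha_\nu}\,m_\lambda m_\nu,\label{eq:F}
\end{equation}
where
\[
\eta(t)\coloneqq\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\sum_{k\geq1}\frac{t^{2k}}{2k(2k-1)}.
\]

\begin{defn}
The \emph{cost} of a coalition $A$ is $g(A)\coloneqq\min_{Q_A}F$. If this minimum is attained at a single point $m^A$, we set $y(A)\coloneqq\alpha\cdot m^A$. Let
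\[
\delta(A)\coloneqq\min\left\{z\cdot(I-J)z\mid z\in C_A,\ |z|=1\right\}.
\]
We call $A$ \emph{ordered} if $\delta(A)<0$ and \emph{disordered} if $\delta(A)>0$. For disordered $A$, we set
\[
\gamma(A)\coloneqq(2\pi)^{-M/2}\int_{C_A}\exp\left(-\tfrac12\,z\cdot(I-J)z\right)\dd z\in(0,\infty).
\]
\end{defn}

We will see that the council vote $\xi^A$ has probability $\exp(-N(g(A)-\min F)+o(N))$, and that $y(A)$ is the popular margin per voter when it occurs. If $A$ is disordered, this vote typically occurs only when all groups are nearly tied.

\begin{defn}
The pair $(J,\alpha)$ is \emph{regular} if there is a family $\cB$ of ordered coalitions, called a \emph{leading family}, with the following properties:
\begin{enumerate}
\item[(R1)] The vectors $\xi^B$, $B\in\cB$, are linearly independent. For every ordered $A$ with $A,A^c\notin\cB$, the vector $\xi^A$ is a linear combination of those $\xi^B$, $B\in\cB$, for which $g(B)<g(A)$.
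\item[(R2)] For each $B\in\cB$, the function $F$ has a single minimiser on $Q_B$.
\item[(R3)] Let $V$ be the span of the $\xi^B$, $B\in\cB$. Every member of $\cD\coloneqq\{A\mid\xi^A\notin V\}$ is disordered.
\end{enumerate}
\end{defn}

\begin{defn}\label{def:tree}
Consider a tree on $\IN_M$ with arbitrarily oriented edges. For an edge $e=(\lambda,\nu)$, let $A_e$ be the component which contains $\lambda$ once $e$ is deleted. The tree is a \emph{Gomory-Hu tree} of $g$ if
\[
g(A_e)=\min\{g(A)\mid\lambda\in A,\ \nu\notin A\}
\]
holds for every edge $e=(\lambda,\nu)$.
\end{defn}

\subsection{Main Results of the Article}

The first two propositions say that regularity is typical and that our candidate for the limit is well defined.

\begin{prop}\label{prop:generic}
For every $\alpha$, the pair $(J,\alpha)$ is regular for Lebesgue-almost every symmetric matrix $J$.
\end{prop}

\begin{prop}\label{prop:v}
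Let $(J,\alpha)$ be regular with leading family $\cB$. There is a unique $v\in\IR^M$ which minimises
\begin{equation}
\sum_{A\in\cD}\gamma(A)\left(v\cdot\xi^A\right)^2\quad\text{subject to}\quad v\cdot\xi^B=y(B),\ B\in\cB.\label{eq:v}
\end{equation}
\end{prop}

If $\cB$ has $M$ members, then $\cD$ is empty and the constraints alone determine $v$. This is the case, for example, if some $J_{\lambda\lambda}$ exceeds 1, because then every coalition is ordered.

\begin{thm}\label{thm:limit}
Let $w$ be the optimal weights of a sequence of models converging to $(J,\alpha)$.
\begin{enumerate}
\item If $\varrho(J)>1$ and $(J,\alpha)$ is regular, then $w/N$ converges to the solution $v$ of (\ref{eq:v}).
\item Assume in addition that $J$ is ferromagnetic. Then $g$ has a Gomory-Hu tree. For any such tree, $\cB$ consists, up to complements, of $\emptyset$ and those $A_e$ which are ordered. In particular, if all $A_e$ are ordered, then
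\begin{equation}
v_\lambda=y(\emptyset)-\frac12\sum_A\bigl(y(\emptyset)-y(A)\bigr),\label{eq:tree}
\end{equation}
where $A$ runs over the components of the tree with the vertex $\lambda$ removed.
\item If $\varrho(J)=1$ and $J$ is ferromagnetic and irreducible, then all $A\neq\emptyset,\IN_M$ are disordered, and $w/\IE|\bar S|$ converges to the unique minimiser of
\[
\sum_{A\neq\emptyset,\IN_M}\gamma(A)\left(v\cdot\xi^A\right)^2\quad\text{subject to}\quad\sum_\lambda v_\lambda=1.
\]
This limit depends only on $J$.
\end{enumerate}
\end{thm}

For $\beta>1$, let $m(\beta)$ be the positive solution of $m=\tanh(\beta m)$.

\begin{thm}\label{thm:signs}
\leavevmode
\begin{enumerate}
\item If $M\leq3$ and $J$ is ferromagnetic, all optimal weights are positive, for all $\bN$.
\item Consider homogeneous populations with parameter $\beta$ and $N_\lambda/N\to\alpha_\lambda$. Assume $\alpha_1>\alpha_\lambda$ and $\beta(1-\alpha_\lambda)>1$ for all $\lambda\geq2$. Then $w/N\to v$, where
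\begin{equation}
v_\lambda=\frac{m(\beta)-(1-\alpha_\lambda)\,m\bigl(\beta(1-\alpha_\lambda)\bigr)}2,\quad\lambda\geq2,\qquad v_1=m(\beta)-\sum_{\lambda\geq2}v_\lambda.\label{eq:hom}
\end{equation}
\item For every $M\geq4$, there are $\alpha$ and $\beta$ as in statement 2 with $v_1<0$.
\item Fix $\alpha$ as in statement 2. For all sufficiently large $\beta$, we have $v_1>\sum_{\lambda\geq2}|v_\lambda|$, so that group 1 is a dictator for large $N$. If also $\alpha_1<1/2$, there is a constant $c=c(\alpha,\beta)>0$ such that for large $N$
\[
\IP\left\{(w\cdot\chi)\,\bar S<0\right\}\geq e^{cN}\,\IP\left\{(\bN\cdot\chi)\,\bar S\leq0\right\}.
\]
\end{enumerate}
\end{thm}

Exact minimisation of the democracy deficit can thus produce a poor voting rule. The next theorem provides positive weights with a guarantee which holds for every ferromagnetic model.

\begin{thm}\label{thm:sqrt}
For all $\bN$ and all ferromagnetic $J$, we have $\frac2\pi\IE S_\lambda^2<(\IE|S_\lambda|)^2$, and any weights $u$ with
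\begin{equation}
\sqrt{\tfrac2\pi\,\IE S_\lambda^2}\leq u_\lambda\leq\IE|S_\lambda|,\quad\lambda\in\IN_M,\label{eq:window}
\end{equation}
satisfy
\begin{equation}
\Delta(u)\leq\left(1-\frac2\pi\right)\IE\bar S^2.\label{eq:bound}
\end{equation}
For every $M$, the constant is best possible, even if $u$ is replaced by the optimal weights.
\end{thm}

\section{\label{sec:props}Proof of Propositions \ref{prop:generic} and \ref{prop:v}}

Since $F$ is even and $Q_{A^c}=-Q_A$, we have $g(A^c)=g(A)$. Likewise $\delta(A^c)=\delta(A)$, and $y(A^c)=-y(A)$ whenever $y(A)$ is defined.

\begin{lem}\label{lem:ordered}
If $A$ is ordered, then $g(A)<0$. Otherwise $g(A)=0$.
\end{lem}

\begin{proof}
With $z_\lambda\coloneqq\sqrt{\alpha_\lambda}\,m_\lambda$,
\[
F(m)=\tfrac12\,z\cdot(I-J)z+\sum_\lambda\alpha_\lambda\left(\eta(m_\lambda)-m_\lambda^2/2\right).
\]
The last sum is non-negative and of order $O(|z|^4)$. Hence $F\geq0=F(0)$ on $Q_A$ if $\delta(A)\geq0$. If $\delta(A)<0$, then $F$ takes negative values in $Q_A$ near the origin.
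\end{proof}

\begin{lem}\label{lem:generic}
Fix $\alpha$. For almost every symmetric $J$, the following statements hold for all coalitions $A$:
\begin{enumerate}
\item $\delta(A)\neq0$.
\item $F$ has a single minimiser on $Q_A$.
\item If $g(A)<0$ and $B\notin\{A,A^c\}$, then $g(B)\neq g(A)$.
\end{enumerate}
\end{lem}

\begin{proof}
There are finitely many coalitions, so we may fix $A$ and $B$. Both $\delta(A)$ and $g(A)$ are continuous in $J$.
\begin{enumerate}
\item Replacing $J$ by $J+tI$ lowers $\delta(A)$ by $t$. The exceptional set therefore meets each line in direction $I$ once, and it is null by Fubini's theorem.

\item As a minimum of affine functions of $J$, the cost $g(A)$ is concave in $J$, and hence differentiable almost everywhere. Let $J$ be a point of differentiability and $m$ a minimiser on $Q_A$. As a function of the coupling matrix, $F(m)$ is affine, lies above $g(A)$, and touches it at $J$. Therefore,
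\[
\frac{\partial g(A)}{\partial J_{\lambda\lambda}}=-\frac{\alpha_\lambda m_\lambda^2}2.
\]
This determines each $|m_\lambda|$, and the signs are fixed by $m\in Q_A$.

\item Let $D$ be the symmetric difference of $A$ and $B$. Neither $D$ nor $D^c$ is empty. Define $E_{\lambda\nu}\coloneqq\xi^A_\lambda\xi^A_\nu$ if exactly one of $\lambda,\nu$ belongs to $D$, and $E_{\lambda\nu}\coloneqq0$ otherwise. Write $F_t$ and $g_t$ for the functions associated with $J+tE$. By Fubini's theorem, it suffices to show that $g_t(A)=g_t(B)<0$ holds for at most one $t$. Set
\[
P(m)\coloneqq\Bigl(\sum_{\lambda\in D}\sqrt{\alpha_\lambda}\,|m_\lambda|\Bigr)\Bigl(\sum_{\nu\notin D}\sqrt{\alpha_\nu}\,|m_\nu|\Bigr).
\]
Then $F_t=F_0-tP$ on $Q_A$ and $F_t=F_0+tP$ on $Q_B$. Thus $g_t(A)$ is non-increasing and $g_t(B)$ is non-decreasing in $t$.

Suppose the two costs are equal and negative at both $t_0$ and $t_1>t_0$. By monotonicity, all four values coincide. Let $m\neq0$ minimise $F_{t_0}$ on $Q_A$. From $F_{t_1}(m)\geq g_{t_1}(A)=F_{t_0}(m)$ we get $P(m)=0$, so $m$ vanishes on $D$ or on $D^c$. Replacing $B$ by $B^c$ exchanges $D$ and $D^c$ and changes neither $E$ nor $g_t(B)$. We may therefore assume that $m$ vanishes on $D$.

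Then $m\in Q_A\cap Q_B$, and $m$ minimises both $F_{t_0}$ and $F_{t_1}$ on both sets. For $\lambda\in D$, the two sets allow us to move $m_\lambda=0$ in opposite directions, so $\partial_\lambda F_{t_0}(m)=\partial_\lambda F_{t_1}(m)=0$. This contradicts
\[
\partial_\lambda F_{t_1}(m)-\partial_\lambda F_{t_0}(m)=-(t_1-t_0)\,\xi^A_\lambda\sqrt{\alpha_\lambda}\sum_{\nu\notin D}\sqrt{\alpha_\nu}\,|m_\nu|\neq0.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
Let $J$ be as in Lemma \ref{lem:generic}. Choose one coalition from each complementary pair of ordered coalitions. Their costs are distinct. Go through them in order of increasing cost, and put $A$ into $\cB$ if $\xi^A$ is not in the span of the vectors selected so far. This gives (R1), and statement 2 of the lemma gives (R2). No member of $\cD$ is ordered, so statement 1 gives (R3).
\end{proof}

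\begin{proof}[Proof of Proposition \ref{prop:v}]
The objective is convex, and the constraints define a translate of $V^\perp$. So $v$ solves (\ref{eq:v}) if and only if
\begin{equation}
v\cdot\xi^B=y(B),\ B\in\cB,\qquad\sum_{A\in\cD}\gamma(A)\left(u\cdot\xi^A\right)\left(v\cdot\xi^A\right)=0,\ u\in V^\perp.\label{eq:system}
\end{equation}
Letting $u$ run over a basis of $V^\perp$, we obtain $M$ linear equations in $M$ unknowns. Let $v$ solve the homogeneous system. Then $v\in V^\perp$, and the choice $u=v$ shows $v\cdot\xi^A=0$ for $A\in\cD$. The remaining $\xi^A$ lie in $V$. Hence $v$ is orthogonal to all of $\{-1,1\}^M$, and $v=0$. The matrix of (\ref{eq:system}) is therefore invertible.
\end{proof}

\section{\label{sec:limit}Proof of Theorem \ref{thm:limit}}

Let $b_K(s)\coloneqq2^{-K}\binom K{(K+s)/2}$. For a possible value $s$ of $S$, we write $m_\lambda\coloneqq s_\lambda/N_\lambda$ and $z_\lambda\coloneqq s_\lambda/\sqrt{N_\lambda}$. The distribution of $S$ is proportional to
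\begin{equation}
\mu(s)\coloneqq\exp\left(\tfrac12\,z\cdot J^{(N)}z\right)\prod_\lambda b_{N_\lambda}(s_\lambda).\label{eq:mu}
\end{equation}
Since no margin is zero, $\chi=\xi^A$ is equivalent to $S\in C_A$. We set
\[
Z_A\coloneqq\sum_{s\in C_A}\mu(s),\qquad f_A\coloneqq\IE\left(\bar S\mid\chi=\xi^A\right).
\]
By symmetry, $Z_{A^c}=Z_A$ and $f_{A^c}=-f_A$. The condition $\nabla\Delta(w)=0$ takes the form
\begin{equation}
\sum_{A\subset\IN_M}Z_A\left(u\cdot\xi^A\right)\left(w\cdot\xi^A-f_A\right)=0,\quad u\in\IR^M.\label{eq:normal}
\end{equation}
We first determine the behaviour of the coefficients.

\begin{lem}\label{lem:asymp}
For a sequence of models converging to $(J,\alpha)$, the following statements hold:
\begin{enumerate}
\item $Z_A=\exp(-Ng(A)+o(N))$ for every $A$.
\item If $F$ has a single minimiser on $Q_A$, then, conditionally on $\chi=\xi^A$, the ratio $\bar S/N$ converges in probability to $y(A)$. In particular, $f_A/N\to y(A)$.
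\item If $A$ is disordered, then $Z_A\to\gamma(A)$ and $\IE(|\bar S|\mid\chi=\xi^A)=O(\sqrt N)$.
\item If $J$ is ferromagnetic and irreducible with $\varrho(J)=1$, then every $A\neq\emptyset,\IN_M$ is disordered, $Z_\emptyset\to\infty$, and $f_\emptyset/\sqrt N\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F_N$ be the function (\ref{eq:F}) formed with $J^{(N)}$ and $\bN/N$. It converges uniformly to $F$. By Lemma \ref{lem:stirling},
\begin{equation}
(N+1)^{-M}e^{-NF_N(m)}\leq\mu(s)\leq e^{-NF_N(m)}.\label{eq:ld}
\end{equation}
\begin{enumerate}
\item There are at most $(N+1)^M$ values of $s$, and each point of $Q_A$ is within $O(1/N)$ of an attainable $m\in Q_A$. The claim follows from (\ref{eq:ld}) and the continuity of $F$.

\item Outside any neighbourhood of $m^A$ in $Q_A$, the function $F$ exceeds $g(A)$ by a positive constant. By (\ref{eq:ld}) and statement 1, this region has exponentially small conditional probability. As $|\bar S/N|\leq1$, the expectations converge as well.

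\item By Lemma \ref{lem:stirling}, we have for large $N$ and all $s\in C_A$
\[
\mu(s)\leq C\,e^{-\delta(A)|z|^2/4}\prod_\lambda N_\lambda^{-1/2}
\]
with a constant $C$. The same lemma gives, uniformly for bounded $z$,
\begin{equation}
\mu(s)=(1+o(1))\,(2\pi)^{-M/2}\,e^{-z\cdot(I-J)z/2}\prod_\lambda\frac2{\sqrt{N_\lambda}}.\label{eq:local}
\end{equation}
The points $z$ lie on a grid with spacings $2/\sqrt{N_\lambda}$. Hence $Z_A$ is asymptotically a Riemann sum with a Gaussian majorant, and it converges to $\gamma(A)$. The majorant also bounds $\sum_{s\in C_A}|z|\mu(s)$ uniformly in $N$. It remains to note that $|\bar S|\leq\sqrt N\,|z|$.

\item By the Perron-Frobenius theorem, the kernel of the positive semi-definite matrix $I-J$ is spanned by a vector with positive entries. For $A\neq\emptyset,\IN_M$, this kernel meets $C_A$ only in 0, so $A$ is disordered.

By (\ref{eq:local}), the $\mu$-mass of $C_\emptyset\cap\{|z|\leq R\}$ converges to the integral of $(2\pi)^{-M/2}e^{-z\cdot(I-J)z/2}$ over this set. The integrand is constant in the direction of the kernel, and $C_\emptyset$ contains a half-infinite tube in that direction. So the integral diverges as $R\to\infty$, and $Z_\emptyset\to\infty$. Consequently, for each fixed $R$, the conditional probability of $|z|\leq R$ given $\chi=\xi^\emptyset$ tends to 0. On $C_\emptyset$ we have $\bar S\geq|z|\min_\lambda\sqrt{N_\lambda}$, which proves the last claim.\qedhere
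\end{enumerate}
\end{proof}

\begin{lem}\label{lem:submod}
If $J$ is ferromagnetic, then for all coalitions $A$ and $B$,
\[
g(\emptyset)\leq g(A)\qquad\text{and}\qquad g(A\cup B)+g(A\cap B)\leq g(A)+g(B).
\]
\end{lem}

\begin{proof}
Replacing each $m_\lambda$ by $|m_\lambda|$ does not increase $F$, which gives the first inequality. For any vectors $m$ and $m'$, the rearrangement inequality yields
\begin{equation}
(m\vee m')_\lambda(m\vee m')_\nu+(m\wedge m')_\lambda(m\wedge m')_\nu\geq m_\lambda m_\nu+m'_\lambda m'_\nu.\label{eq:rearr}
\end{equation}
Therefore $F(m\wedge m')+F(m\vee m')\leq F(m)+F(m')$. If $m\in Q_A$ and $m'\in Q_B$, then $m\wedge m'\in Q_{A\cup B}$ and $m\vee m'\in Q_{A\cap B}$. Taking $m$ and $m'$ to be minimisers gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\leavevmode
\begin{enumerate}
\item For $B\in\cB$, choose $u_B\in\IR^M$ with $u_B\cdot\xi^B=1$ and $u_B\cdot\xi^{B'}=0$ for all other $B'\in\cB$. We claim that
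\[
A\notin\{B,B^c\}\ \text{ and }\ u_B\cdot\xi^A\neq0\quad\Longrightarrow\quad g(A)>g(B).
\]
If $A$ is not ordered, this follows from Lemma \ref{lem:ordered}. If $A$ is ordered, the hypothesis excludes $A\in\cB$ and $A^c\in\cB$. The linear combination in (R1) must then involve $\xi^B$, which proves the claim.

By Lemma \ref{lem:asymp}, $Z_A/Z_B\to0$ for all these $A$. The terms of $B$ and $B^c$ in (\ref{eq:normal}) are equal. We insert $u=u_B$, divide by $2NZ_B$, and use $|f_A|\leq N$ to obtain
\begin{equation}
\frac wN\cdot\left(\xi^B+o(1)\right)=y(B)+o(1).\label{eq:row1}
\end{equation}
Next, let $u$ belong to a fixed basis of $V^\perp$. Only coalitions in $\cD$ contribute to (\ref{eq:normal}), and they are disordered by (R3). Dividing by $N$ and applying Lemma \ref{lem:asymp} again, we obtain
\begin{equation}
\frac wN\cdot\Bigl(\sum_{A\in\cD}\gamma(A)\left(u\cdot\xi^A\right)\xi^A+o(1)\Bigr)=o(1).\label{eq:row2}
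\end{equation}
None of the error terms involves $w$. Thus (\ref{eq:row1}) and (\ref{eq:row2}) form a square linear system for $w/N$ whose matrix and right hand side converge to those of (\ref{eq:system}). The limiting matrix is invertible, so $w/N\to v$.

\item A Gomory-Hu tree exists by Lemma \ref{lem:submod} and Theorem \ref{thm:GH}. For any coalition $A$, the function
\[
\mathbf 1_A-\sum_{e=(\lambda,\nu)}\bigl(\mathbf 1_A(\lambda)-\mathbf 1_A(\nu)\bigr)\mathbf 1_{A_e}
\]
on $\IN_M$ takes the same value at both ends of each edge, so it is constant. Hence $\xi^A$ is a linear combination of $\xi^\emptyset$ and of those $\xi^{A_e}$ for which $A$ contains exactly one end of $e$. For these edges, $g(A_e)\leq g(A)$ by Definition \ref{def:tree} and the symmetry of $g$. We also have $g(\emptyset)\leq g(A)$. In particular, the $M$ vectors $\xi^\emptyset$ and $\xi^{A_e}$ span $\IR^M$ and are linearly independent.

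Since $\varrho(J)>1$, some coalition is ordered, and therefore so is $\emptyset$. Let $\cB'$ consist of $\emptyset$ and the ordered $A_e$. For the rest of this step, we identify each coalition with its complement. Suppose $B\in\cB\setminus\cB'$. Then $\xi^B$ is a combination of vectors $\xi^A$ with $A\in\cB'$ and $g(A)\leq g(B)$. Each such $A$ either belongs to $\cB\setminus\{B\}$ or, by (R1), has its vector in the span of members of $\cB$ of cost less than $g(B)$. This contradicts the linear independence in (R1). So $\cB\subset\cB'$. The vectors of $\cB'$ are independent and lie in $V$, and hence $\cB=\cB'$.

The constraints in (\ref{eq:v}) now read
\[
\sum_{\lambda}v_\lambda=y(\emptyset),\qquad\sum_{\lambda\in A}v_\lambda=\frac{y(\emptyset)-y(A)}2,
\]
where $A$ is an ordered $A_e$ or its complement. Summing over the branches of the tree at $\lambda$ yields (\ref{eq:tree}).

\item We repeat the proof of statement 1 with $\cB=\{\emptyset\}$, with $\cD$ the family of all $A\neq\emptyset,\IN_M$, and with $f_\emptyset$ in place of the normalisation $N$. By Lemma \ref{lem:asymp}, each $A\in\cD$ satisfies $Z_A\to\gamma(A)$, $Z_A/Z_\emptyset\to0$, and $f_A/f_\emptyset\to0$. So (\ref{eq:row1}) and (\ref{eq:row2}) hold for $w/f_\emptyset$, with 1 in place of $y(B)$. The proof of Proposition \ref{prop:v} applies unchanged to the limiting system. Finally, statements 3 and 4 of Lemma \ref{lem:asymp} give $\IE|\bar S|/f_\emptyset\to1$.\qedhere
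\end{enumerate}
\end{proof}

Because the theorem holds for every sequence of models converging to $(J,\alpha)$, it is stable under perturbations.

\begin{cor}\label{cor:stable}
Let $(J,\alpha)$ be regular with $\varrho(J)>1$, and let $\varepsilon>0$. There are a neighbourhood $U$ of $(J,\alpha)$ and a number $N_0$ such that $|w(J',\bN)/N-v|<\varepsilon$ whenever $N\geq N_0$ and $(J',\bN/N)\in U$.
\end{cor}

\begin{proof}
Otherwise there would be a sequence of models converging to $(J,\alpha)$ which violates statement 1 of Theorem \ref{thm:limit}.
\end{proof}

\section{\label{sec:signs}Proof of Theorem \ref{thm:signs}}

\begin{lem}\label{lem:mono}
In a ferromagnetic model, $f_B>f_A$ holds whenever $B\subsetneq A$.
\end{lem}

\begin{proof}
By (\ref{eq:mu}) and (\ref{eq:rearr}), $\mu(s\vee s')\mu(s\wedge s')\geq\mu(s)\mu(s')$. If $s\in C_B$ and $s'\in C_A$, then $s\vee s'\in C_B$ and $s\wedge s'\in C_A$. So Theorem \ref{thm:holley} applies to the two conditional distributions of $S$, and
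\[
\IE(S_\nu\mid\chi=\xi^B)\geq\IE(S_\nu\mid\chi=\xi^A),\quad\nu\in\IN_M.
\]
For $\nu\in A\setminus B$, the left hand side is positive and the right hand side is negative.
\end{proof}

A sequence of homogeneous populations converges to the pair $(J,\alpha)$ with $J_{\lambda\nu}=\beta\sqrt{\alpha_\lambda\alpha_\nu}$. Here $\varrho(J)=\beta$ and
\[
F(m)=\sum_\lambda\alpha_\lambda\eta(m_\lambda)-\frac\beta2(\alpha\cdot m)^2.
\]
For $b\in[0,1]$, define
\[
\psi(b)\coloneqq b\min_{0\leq t\leq1}\left(\eta(t)-\beta b\,t^2/2\right).
\]
This function vanishes for $\beta b\leq1$. For $\beta b>1$, it is negative and strictly decreasing, and the minimum is attained only at $t=m(\beta b)$.

\begin{lem}\label{lem:hom}
Let $a\coloneqq\sum_{\lambda\in A}\alpha_\lambda$. In the homogeneous case, $g(A)=\psi(\max\{a,1-a\})$. If $a<1/2$ and $\beta(1-a)>1$, then $F$ has a single minimiser on $Q_A$, and
\[
y(A)=(1-a)\,m\bigl(\beta(1-a)\bigr).
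\]
\end{lem}

\begin{proof}
Let $m$ minimise $F$ on $Q_A$, and set $t\coloneqq\tanh(\beta\,\alpha\cdot m)$. As $\eta'=\operatorname{artanh}$, the first order conditions are $m_\lambda=\min\{t,0\}$ on $A$ and $m_\lambda=\max\{t,0\}$ on $A^c$. Thus $m$ vanishes on one of these sets and is constant on the other. The minima of $F$ over the two kinds of points are $\psi(1-a)$ and $\psi(a)$. Both claims now follow from the properties of $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signs}]
\leavevmode
\begin{enumerate}
\item It suffices to show $w_1>0$. Set $r_A\coloneqq w\cdot\xi^A-f_A$. By (\ref{eq:normal}), $\sum_AZ_Ar_A\xi^A=0$, where we may sum over one coalition from each complementary pair.

If $M=2$, the vectors $\xi^\emptyset$ and $\xi^{\{1\}}$ are independent. Hence $r_\emptyset=r_{\{1\}}=0$, and $2w_1=f_\emptyset-f_{\{1\}}>0$ by Lemma \ref{lem:mono}.

If $M=3$, the only linear relation among the four vectors is $\xi^\emptyset=\xi^{\{1\}}+\xi^{\{2\}}+\xi^{\{3\}}$, up to a factor. So there is a $t\in\IR$ with $Z_\emptyset r_\emptyset=t$ and $Z_{\{\lambda\}}r_{\{\lambda\}}=-t$ for each $\lambda$. If $t\geq0$, then
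\[
2w_1=w\cdot\xi^\emptyset-w\cdot\xi^{\{1\}}\geq f_\emptyset-f_{\{1\}}>0.
\]
If $t\leq0$, then
\[
2w_1=w\cdot\xi^{\{2\}}+w\cdot\xi^{\{3\}}\geq f_{\{2\}}+f_{\{3\}}=f_{\{2\}}-f_{\{1,2\}}>0.
\]

\item We show that $\cB=\{\emptyset,\{2\},\ldots,\{M\}\}$ is a leading family. Since $\alpha_\lambda<1/2$ for $\lambda\geq2$, Lemma \ref{lem:hom} shows that its members are ordered and satisfy (R2). Their vectors form a basis of $\IR^M$, so (R3) is trivial.

Up to complements, any other coalition $A$ omits group 1 and has at least two members. The vector $\xi^A$ is a combination of $\xi^\emptyset$ and the $\xi^{\{\lambda\}}$, $\lambda\in A$. For each $\lambda\in A$, we have $1-a<1-\alpha_\lambda$ and $a\leq1-\alpha_1<1-\alpha_\lambda$. Hence $g(A)>g(\{\lambda\})>g(\emptyset)$, which is (R1). Formula (\ref{eq:hom}) follows from Theorem \ref{thm:limit} and Lemma \ref{lem:hom}. The tree in this case is the star centred at the largest group.

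\item Take $\alpha_2=\cdots=\alpha_M=a<1/M$, and let $\beta$ decrease to $1/(1-a)$. Then $m(\beta(1-a))\to0$, while $m(\beta)$ has a positive limit. By (\ref{eq:hom}), $v_1/m(\beta)\to(3-M)/2<0$.

\item As $\beta\to\infty$, formula (\ref{eq:hom}) gives $v_\lambda\to\alpha_\lambda/2$ for $\lambda\geq2$ and $v_1\to(1+\alpha_1)/2$. This proves the first claim.

Now let $\alpha_1<1/2$, and let $\beta$ be so large that also $\beta(1-\alpha_1)>1$. If $\chi=\xi^{\{1\}}$ and $N$ is large, then $w\cdot\chi<0$, whereas $y(\{1\})>0$. By Lemmas \ref{lem:asymp} and \ref{lem:hom},
\[
\IP\left\{(w\cdot\chi)\bar S<0\right\}\geq\exp\bigl(-N(\psi(1-\alpha_1)-\psi(1))+o(N)\bigr).
\]
Consider next an outcome with $(\bN\cdot\chi)\bar S\leq0$. After reversing all votes if necessary, we have $\bN\cdot\chi\geq0$ and $\bar S\leq0$. The groups voting no then hold a fraction $a\leq1/2$ of the population. Setting the positive coordinates of $m$ to zero lowers the terms $\eta(m_\lambda)$ and raises $|\bN\cdot m|$. Together with Jensen's inequality, this gives
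\[
F_N(m)\geq F_N(m\wedge0)\geq\psi(a)\geq\psi(1/2).
\]
By (\ref{eq:ld}) and Lemma \ref{lem:asymp},
\[
\IP\left\{(\bN\cdot\chi)\bar S\leq0\right\}\leq\exp\bigl(-N(\psi(1/2)-\psi(1))+o(N)\bigr).
\]
Any $c$ with $0<c<\psi(1/2)-\psi(1-\alpha_1)$ has the required property.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}\label{rem:nolimit}
By Corollary \ref{cor:stable}, the negative weight and the dictatorship persist on open sets of parameters. These sets contain positive definite coupling matrices with positive entries.

Formula (\ref{eq:hom}) also shows that regularity cannot simply be dropped. Let $\beta$ be large and $\alpha_1=\alpha_2>\alpha_\lambda$ for $\lambda\geq3$. An arbitrarily small change of $\alpha$ makes $v_1-v_2$ close to $1/2$ or close to $-1/2$. A diagonal argument then gives two sequences of models which converge to the same pair $(J,\alpha)$ and have different limiting weights.
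\end{rem}

\section{\label{sec:sqrt}Proof of Theorem \ref{thm:sqrt}}

We begin with two lemmas about symmetric random variables on the odd integers.

\begin{lem}\label{lem:compare}
Let $U$ and $W$ be such random variables with $|U|\leq K$ and $\IE U^2=\IE W^2$. Assume that
\[
\IP\{U=s\}=\IP\{W=s\}\,e^{h(s^2)},\quad|s|\leq K,
\]
for a continuous concave function $h$ on $[1,K^2]$. Then $\IE|U|\geq\IE|W|$.
\end{lem}

\begin{proof}
The set $\{h\geq0\}$ is non-empty, because the probabilities of $U$ sum to 1. By concavity, it is an interval $[x_1,x_2]$. Let $\ell$ be the affine function which agrees with $\sqrt x$ at $x_1$ and $x_2$, or the tangent if $x_1=x_2$. Both $|s|-\ell(s^2)$ and $\IP\{U=s\}-\IP\{W=s\}$ are non-negative for $s^2\in[x_1,x_2]$ and non-positive otherwise. We sum their product over $s$ and use $\IE\,\ell(U^2)=\IE\,\ell(W^2)$.
\end{proof}

\begin{lem}\label{lem:moment}
Let $K$ be odd, and let $U$ take the odd values $|s|\leq K$ with probabilities $b_K(s)e^{h(s^2)}$, where $h$ is continuous and concave. Then $(\IE|U|)^2>\frac2\pi\IE U^2$.
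\end{lem}

\begin{proof}
The case $K=1$ is trivial. Let $K\geq3$, so that $\sigma^2\coloneqq\IE U^2>1$. For odd $s$ with $1\leq s\leq K-2$, the slopes
\[
\frac{\ln b_K(s+2)-\ln b_K(s)}{(s+2)^2-s^2}=-\frac1{2(s+1)}\operatorname{artanh}\frac{s+1}{K+1}
\]
decrease in $s$. After linear interpolation, $\ln\IP\{U=s\}$ is therefore a concave function of $s^2$.

Let $W$ have probabilities proportional to $q^{s^2/4}$ on all odd integers. Its second moment is continuous in $q\in(0,1)$, with limits 1 and $\infty$. Choose $q$ such that $\IE W^2=\sigma^2$. By Lemma \ref{lem:compare}, it suffices to prove $\IE|W|>\sigma\sqrt{2/\pi}$.

By Theorem \ref{thm:jacobi}, the characteristic function of $W$ is
\[
\varphi(t)=\cos t\prod_{k\geq1}\left(1-c_k\sin^2t\right),\qquad c_k\coloneqq\frac{4q^{2k}}{(1+q^{2k})^2}\in(0,1).
\]
Expanding at $t=0$ shows $\sigma^2=1+2\sum_kc_k$. For $t\in[0,\pi/2]$ and $x=\sin t$, the inequality $1-p\leq e^{-p}$ now gives $\varphi(t)\leq e^{-\sigma^2x^2/2}$.

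Fej\'er's integral states that $\frac2\pi\int_0^{\pi/2}(1-\cos jt)\sin^{-2}t\dd t=|j|$ for even $j$. We average it over $j=W-1$ and $j=W+1$ and take expectations:
\begin{align*}
\frac\pi2\,\IE|W|&=\int_0^{\pi/2}\frac{1-\varphi(t)\cos t}{\sin^2t}\dd t\\
&\geq\int_0^1\frac{(1-x^2)^{-1/2}-1}{x^2}\dd x+\int_0^1\frac{1-e^{-\sigma^2x^2/2}}{x^2}\dd x.
\end{align*}
The first integrand in the last line has the antiderivative $(1-\sqrt{1-x^2})/x$, so its integral equals $1=\int_1^\infty x^{-2}\dd x$. Therefore,
\[
\frac\pi2\,\IE|W|>\int_0^\infty\frac{1-e^{-\sigma^2x^2/2}}{x^2}\dd x=\sigma\sqrt{\frac\pi2}.\qedhere
\]
\end{proof}

We return to a ferromagnetic model and abbreviate
\begin{gather*}
a_\lambda\coloneqq\IE|S_\lambda|,\qquad\sigma_\lambda^2\coloneqq\IE S_\lambda^2,\\
\Sigma_{\lambda\nu}\coloneqq\IE\,S_\lambda S_\nu,\qquad R_{\lambda\nu}\coloneqq a_\lambda\,\IE\,\chi_\lambda S_\nu,\qquad G_{\lambda\nu}\coloneqq a_\lambda a_\nu\,\IE\,\chi_\lambda\chi_\nu.
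\end{gather*}

\begin{lem}\label{lem:corr}
Let $J$ be ferromagnetic and $\lambda,\nu\in\IN_M$.
\begin{enumerate}
\item $\IP\{S_\lambda=s\}=b_{N_\lambda}(s)\,e^{h(s^2)}$ for a continuous concave function $h$.
\item $0\leq G_{\lambda\nu}\leq\min\{R_{\lambda\nu},R_{\nu\lambda}\}$.
\item $R_{\lambda\nu}\geq(a_\lambda^2/\sigma_\lambda^2)\,\Sigma_{\lambda\nu}\geq0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\IE'$ be the expectation in the model from which group $\lambda$ has been deleted. For real $s$ and any function $\phi$ of the remaining votes, set
\[
Y\coloneqq\sum_{\kappa\neq\lambda}\frac{J_{\lambda\kappa}S_\kappa}{\sqrt{N_\lambda N_\kappa}},\qquad L(s)\coloneqq\ln\IE'e^{sY},\qquad\langle\phi\rangle_s\coloneqq e^{-L(s)}\,\IE'\left(\phi\,e^{sY}\right).
\]
Then $\IE(\phi\mid S_\lambda=s)=\langle\phi\rangle_s$. This is the expectation in an Ising ferromagnet whose external fields are non-negative multiples of $s$. For $\nu\neq\lambda$, the functions $\langle\chi_\nu\rangle_s$ and $\langle S_\nu\rangle_s$ are odd in $s$. By Theorem \ref{thm:corr}, both are non-decreasing, and the second is concave on $[0,\infty)$. Hence
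\[
k_\nu(s)\coloneqq\langle S_\nu\rangle_s/s
\]
is non-negative and non-increasing on $(0,\infty)$.

It follows that $L'(s)/s=\langle Y\rangle_s/s$ is non-increasing, i.e.\ $x\mapsto L(\sqrt x)$ is concave. The function $L$ is even, and $\IP\{S_\lambda=s\}$ is proportional to $b_{N_\lambda}(s)\exp(J_{\lambda\lambda}s^2/(2N_\lambda)+L(s))$. This proves statement 1.

For $\nu=\lambda$, statements 2 and 3 hold because $G_{\lambda\lambda}=R_{\lambda\lambda}=a_\lambda^2$. Let $\nu\neq\lambda$ and $U\coloneqq|S_\lambda|$. Chebyshev's inequality for monotone functions of one variable gives
\[
\IE\,S_\lambda\chi_\nu=\IE\left(U\langle\chi_\nu\rangle_U\right)\geq a_\lambda\,\IE\langle\chi_\nu\rangle_U=a_\lambda\,\IE\,\chi_\lambda\chi_\nu\geq0.
\]
Thus $0\leq G_{\lambda\nu}\leq R_{\nu\lambda}$, and statement 2 follows from the symmetry of $G$. Under the measure with density $U/a_\lambda$, the same inequality applied to $U$ and $k_\nu(U)$ gives
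\[
\IE\left(U^2k_\nu(U)\right)\IE U\leq\IE\left(Uk_\nu(U)\right)\IE U^2.
\]
As $\IE(U^2k_\nu(U))=\Sigma_{\lambda\nu}$ and $\IE(Uk_\nu(U))=\IE\,\chi_\lambda S_\nu$, this is statement 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
Lemmas \ref{lem:moment} and \ref{lem:corr} show $a_\lambda^2>\frac2\pi\sigma_\lambda^2$. Let $u$ satisfy (\ref{eq:window}), and write $u_\lambda=\theta_\lambda a_\lambda$. Then $0<\theta_\lambda\leq1$ and $\theta_\lambda^2a_\lambda^2/\sigma_\lambda^2\geq2/\pi$. Expanding the square,
\begin{equation}
\Delta(u)=\sum_{\lambda,\nu}\left(\Sigma_{\lambda\nu}-\theta_\lambda R_{\lambda\nu}-\theta_\nu R_{\nu\lambda}+\theta_\lambda\theta_\nu G_{\lambda\nu}\right).\label{eq:expand}
\end{equation}
Fix $\lambda$ and $\nu$, and set $p\coloneqq\theta_\lambda\sqrt{R_{\lambda\nu}}$ and $q\coloneqq\theta_\nu\sqrt{R_{\nu\lambda}}$. By Lemma \ref{lem:corr}, both $p^2$ and $q^2$ are at least $\frac2\pi\Sigma_{\lambda\nu}$, and $\theta_\lambda\theta_\nu G_{\lambda\nu}\leq pq$. Since $\theta_\lambda,\theta_\nu\leq1$, the corresponding summand is at most
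\[
\Sigma_{\lambda\nu}-p^2-q^2+pq\leq\Sigma_{\lambda\nu}-pq\leq\left(1-\frac2\pi\right)\Sigma_{\lambda\nu}.
\]
Summation yields (\ref{eq:bound}).

For $J=0$, the minimum of $\Delta$ is $\sum_\lambda(N_\lambda-a_\lambda^2)$, and $\IE\bar S^2=N$. As $a_\lambda^2/N_\lambda\to2/\pi$ for $N_\lambda\to\infty$, no smaller constant is possible.
\end{proof}

\section{\label{sec:est}Estimation of the Weights}

Let $S^{(1)},\ldots,S^{(n)}$ be the margin vectors of $n$ independent votes. We consider three estimators.

The first is that of \cite{BMST25}, which fits a separate model to each group. Write $\IE_{\beta,K}$ for the expectation in the model with a single group of size $K$ and coupling $\beta$. For odd $K\geq3$, the map $\beta\mapsto\IE_{\beta,K}S^2$ extends to an increasing homeomorphism from $[-\infty,\infty]$ onto $[1,K^2]$; see \cite[Section 4]{BMST25}. The estimator $\hat w^{\textup{ML}}$ is defined by
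\[
\IE_{\hat\beta_\lambda,N_\lambda}S^2=\frac1n\sum_{t=1}^n\bigl(S^{(t)}_\lambda\bigr)^2,\qquad\hat w^{\textup{ML}}_\lambda\coloneqq\IE_{\hat\beta_\lambda,N_\lambda}|S|.
\]

The second is the average absolute margin $\tilde w_\lambda\coloneqq\frac1n\sum_{t=1}^n|S^{(t)}_\lambda|$.

The third aims at the optimal weights. Set $Y^{(t)}\coloneqq\operatorname{sgn}(S_1^{(t)})\,S^{(t)}$. Let $\hat m$ be the sample mean of the vectors $(Y^{(t)}_\lambda/N_\lambda)_\lambda$, and let $\hat C$ be the sample covariance matrix of the vectors $(Y^{(t)}_\lambda/\sqrt{N_\lambda})_\lambda$. Following the inversion formula of \cite{FVC13,FV17}, define
\[
\hat J\coloneqq\operatorname{diag}\left(\frac1{1-\hat m_\lambda^2}\right)-\hat C^{-1},\qquad\hat w\coloneqq w(\hat J,\bN),
\]
with $\hat J\coloneqq0$ if the expression is undefined.

\begin{thm}\label{thm:est}
Let $J$ be ferromagnetic.
\begin{enumerate}
\item If all $N_\lambda\geq3$, then $\hat w^{\textup{ML}}$ converges almost surely, as $n\to\infty$, to weights which satisfy (\ref{eq:window}) and hence (\ref{eq:bound}).
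\item For all $\bN$ and $n$, the democracy deficit of $\tilde w$, averaged over the sample, satisfies
\[
\IE\,\Delta(\tilde w)\leq\left(1+\frac1n\right)\left(1-\frac2\pi\right)\IE\bar S^2.
\]
\item Let $J$ be irreducible with $\varrho(J)>1$, and let $(J,\alpha)$ be regular. For any sequence of models converging to $(J,\alpha)$ and any $\varepsilon>0$,
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\IP\{|\hat w-w|>\varepsilon N\}=0.
\]
For each fixed $n$, the probability that the sample contains a split council vote decays exponentially in $N$.
\end{enumerate}
\end{thm}

We need the following lemma. Limit theorems of this kind are well known \cite{FC11}; we include a proof under our assumptions.

\begin{lem}\label{lem:clt}
Let $J$ be ferromagnetic and irreducible with $\varrho(J)>1$. Then $F$ has exactly two global minimisers $\pm m^*$, with $m^*\in(0,1)^M$, and the matrix
\[
H\coloneqq\operatorname{diag}\left(\frac1{1-(m^*_\lambda)^2}\right)-J
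\]
is positive definite. For a sequence of models converging to $(J,\alpha)$, there are points $m^{(N)}\to m^*$ such that, conditionally on $\chi=\xi^\emptyset$, the vector with entries $\zeta_\lambda\coloneqq(S_\lambda-N_\lambda m^{(N)}_\lambda)/\sqrt{N_\lambda}$ converges in distribution to $\mathcal N(0,H^{-1})$.
\end{lem}

\begin{proof}
On $[0,1]^M$, the function $F$ is strictly convex in the variables $m_\lambda^2$. This follows from the power series of $\eta$ and the concavity of the geometric mean. So $F$ has a single minimiser $m^*$ there, and $m^*\neq0$ because $\emptyset$ is ordered. No coordinate equals 1, since $\eta'(t)\to\infty$ as $t\to1$. If some coordinate vanished, irreducibility would provide $\lambda$ and $\nu$ with $m^*_\lambda=0<m^*_\nu$ and $J_{\lambda\nu}>0$. Then $\partial_\lambda F(m^*)<0$, which is impossible. Any global minimiser $m$ satisfies $|m_\lambda|=m^*_\lambda$ for all $\lambda$, and $m_\lambda m_\nu>0$ whenever $J_{\lambda\nu}>0$. Hence $m=\pm m^*$.

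Set $z_\lambda\coloneqq\sqrt{\alpha_\lambda}\,m^*_\lambda$. The equation $\nabla F(m^*)=0$ gives
\[
(Jz)_\lambda=\sqrt{\alpha_\lambda}\operatorname{artanh}m^*_\lambda<\frac{z_\lambda}{1-(m^*_\lambda)^2},
\]
so $Hz$ has positive entries. Positive definiteness follows from the identity
\[
u\cdot Hu=\sum_\lambda\frac{(Hz)_\lambda}{z_\lambda}u_\lambda^2+\sum_{\lambda<\nu}J_{\lambda\nu}z_\lambda z_\nu\left(\frac{u_\lambda}{z_\lambda}-\frac{u_\nu}{z_\nu}\right)^2.
\]

Let $m^{(N)}$ minimise $F_N$ on $Q_\emptyset$. Then $m^{(N)}\to m^*$. The Hessian of $F$ at $m^*$ has entries $\sqrt{\alpha_\lambda\alpha_\nu}H_{\lambda\nu}$, and the second derivatives of $F_N$ converge uniformly near $m^*$. Thus, on a small fixed ball around $m^*$ and for large $N$, the quantity $N(F_N(m)-F_N(m^{(N)}))$ is at least $c|\zeta|^2$ for some $c>0$. It converges to $\zeta\cdot H\zeta/2$ uniformly for bounded $\zeta$. By (\ref{eq:ld}), the complement of the ball has exponentially small conditional probability. Inside the ball, Lemma \ref{lem:stirling} shows that $\mu(s)$ is proportional to
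\[
(1+o(1))\,e^{-NF_N(m)}\prod_\lambda(1-m_\lambda^2)^{-1/2}.
\]
The claim follows by dominated convergence of Riemann sums.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
\leavevmode
\begin{enumerate}
\item We have $1<\sigma_\lambda^2<N_\lambda^2$. By the strong law of large numbers, $\hat\beta_\lambda$ converges to the real number $\beta_\lambda$ with $\IE_{\beta_\lambda,N_\lambda}S^2=\sigma_\lambda^2$. Hence $\hat w^{\textup{ML}}_\lambda\to u_\lambda\coloneqq\IE_{\beta_\lambda,N_\lambda}|S|$. Lemma \ref{lem:moment}, with $h$ affine, gives $u_\lambda>\sigma_\lambda\sqrt{2/\pi}$. By statement 1 of Lemma \ref{lem:corr}, the logarithm of the ratio of the true to the fitted probabilities of $S_\lambda$ is concave in $s^2$. So Lemma \ref{lem:compare} gives $u_\lambda\leq a_\lambda$.

\item The estimator $\tilde w$ has mean $a=(a_\lambda)_\lambda$, and $\Delta$ is quadratic. Therefore,
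\[
\IE\,\Delta(\tilde w)=\Delta(a)+\frac1n\sum_{\lambda,\nu}\operatorname{Cov}(|S_\lambda|,|S_\nu|)\,\IE\,\chi_\lambda\chi_\nu.
\]
By Theorem \ref{thm:sqrt}, $\IV|S_\lambda|\leq(\pi/2-1)a_\lambda^2$. By the Cauchy-Schwarz inequality and $G_{\lambda\nu}\geq0$, each summand is at most $(\pi/2-1)G_{\lambda\nu}$. We use (\ref{eq:expand}) with $\theta_\lambda=1$ and $G_{\lambda\nu}\leq R_{\lambda\nu}$ to obtain
\[
\IE\,\Delta(\tilde w)\leq\IE\bar S^2-\left(1-\frac{\pi/2-1}n\right)\sum_{\lambda,\nu}R_{\lambda\nu}.
\]
The claim follows from $\sum_{\lambda,\nu}R_{\lambda\nu}\geq\frac2\pi\IE\bar S^2$.

\item By Lemma \ref{lem:clt}, $g(A)>g(\emptyset)$ for all $A\neq\emptyset,\IN_M$. Split votes are therefore exponentially unlikely by Lemma \ref{lem:asymp}. Up to an exponentially small error in total variation, each $Y^{(t)}$ thus has the conditional distribution of $S$ given $\chi=\xi^\emptyset$.

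Fix $n>M$ and let $N\to\infty$. By Lemma \ref{lem:clt}, $\hat m\to m^*$ in probability, and $\hat C$ converges in distribution to the sample covariance matrix $\Gamma_n$ of $n$ independent $\mathcal N(0,H^{-1})$ vectors. This matrix is almost surely invertible, so $\hat J$ converges in distribution to $J+H-\Gamma_n^{-1}$. As $n\to\infty$, the latter converges in probability to $J$. Hence
\[
\lim_{n\to\infty}\limsup_{N\to\infty}\IP\{|\hat J-J|\geq\varepsilon'\}=0,\quad\varepsilon'>0.
\]
By Corollary \ref{cor:stable}, both $\hat w/N$ and $w/N$ are within $\varepsilon/2$ of $v$ if $|\hat J-J|$ is small enough and $N$ is large enough.\qedhere
\end{enumerate}
\end{proof}

\begin{rem}
When $(\hat J,\bN/N)$ is regular, Corollary \ref{cor:stable} allows us to replace $\hat w/N$ by the solution of (\ref{eq:v}) for this pair. No partition function is needed to calculate it.
\end{rem}

\appendix

\section*{Appendix}

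Here we state the known results used above. The first consists of standard consequences of Stirling's formula.

\begin{lem}\label{lem:stirling}
Let $K\in\IN$, let $s\in\{-K,-K+2,\ldots,K\}$, and set $t\coloneqq s/K$.
\begin{enumerate}
\item $(K+1)^{-1}e^{-K\eta(t)}\leq b_K(s)\leq e^{-K\eta(t)}$.
\item As $K\to\infty$, uniformly for $t$ in compact subsets of $(-1,1)$,
\[
b_K(s)=(1+o(1))\sqrt{\frac2{\pi K(1-t^2)}}\,e^{-K\eta(t)}.
\]
\item $b_K(s)\leq CK^{-1/2}e^{-s^2/(2K)}$ with an absolute constant $C$.
\end{enumerate}
\end{lem}

Statement 3 follows from $\eta(t)\geq t^2/2+t^4/12$, using statement 2 for $|t|\leq1/2$ and statement 1 otherwise.

\begin{thm}[Gomory-Hu trees \cite{GH61,GR95}]\label{thm:GH}
Let $g$ be a real function on the subsets of $\IN_M$ with $g(A^c)=g(A)$ and $g(A\cup B)+g(A\cap B)\leq g(A)+g(B)$ for all $A$ and $B$. Then there is a tree with the property in Definition \ref{def:tree}.
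\end{thm}

\begin{thm}[Holley's inequality \cite{Hol74,AD78}]\label{thm:holley}
Let $\mu_1$ and $\mu_2$ be probability measures, not necessarily strictly positive, on a finite distributive lattice. If
\[
\mu_1(s\vee s')\,\mu_2(s\wedge s')\geq\mu_1(s)\,\mu_2(s')
\]
for all $s$ and $s'$, then $\int\phi\dd\mu_1\geq\int\phi\dd\mu_2$ for every non-decreasing function $\phi$.
\end{thm}

\begin{thm}[FKG and GHS inequalities \cite{FKG71,GHS70}]\label{thm:corr}
Consider the probability measure on $\{-1,1\}^K$ proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i)$, where all $J_{ij}\geq0$.
\begin{enumerate}
\item The expectation of a non-decreasing function of the spins is non-decreasing in each $h_j$.
\item If all fields are non-negative, then $\partial^2\IE X_i/\partial h_j\partial h_k\leq0$ for all $i,j,k$.
\end{enumerate}
\end{thm}

\begin{thm}[Jacobi's product formula {\cite[Section 21.3]{WW27}}]\label{thm:jacobi}
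For $q\in(0,1)$ and $t\in\IR$,
\[
\sum_{s\textup{ odd}}q^{s^2/4}e^{ist}=2q^{1/4}\cos t\prod_{k\geq1}\left(1-q^{2k}\right)\left(1+2q^{2k}\cos2t+q^{4k}\right).
\]
\end{thm}

\end{document}
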